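\documentclass[journal,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{assumption}{Assumption}
\newcommand{\E}{\mathbb E}

\begin{document}

\title{LARM: Laddered Adaptive Risk Masking with Exact Risk Control and Minimax-Optimal Trusted Area}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A trust mask marks the part of a super-resolved field that may be used downstream. The recent CARM framework adapts such masks from delayed feedback, and its main theorem bounds the average risk over $T$ days by $\alpha+O(1/T)$. It gives no guarantee on the area retained. We propose \textit{LARM} (Laddered Adaptive Risk Masking), a randomized rule that chooses among a fallback mask and $L$ nested masks. On every stream, its average risk is at most $\alpha$ after every day. Its expected average trusted area falls at most $O(1/T)$ below that of any threshold whose total excess risk on each time window is at most $B$. The closest earlier joint guarantee has order $T^{-1/2}$ in both quantities. We also determine the optimal constants. With feedback delay $d$ and fallback margin $\gamma$, the least window excess compatible with a vanishing average area loss is $A=B+d(1-\alpha)$. At this level, the minimax cumulative area loss is $(A/\gamma)u_L$, up to rounding $A/\gamma$ to an integer, where $u_0=0$ and $u_{i+1}=u_i+e^{-u_i}$. This loss grows as $\ln L$, whereas deterministic rules lose an amount linear in $L$. Two variants remove the need to choose $B$ and track changing regimes.
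\end{abstract}

\section{Introduction}

Super-resolved Earth-observation fields are rarely accurate everywhere. Their users need a region in which the reconstruction can be relied on, and that region must be large enough to support an analysis.

Conformal Mask Calibration (CMC)~\cite{adame} obtains such a region by thresholding an uncertainty map, using conformal risk control~\cite{crc} under exchangeability. For shifting streams with delayed references, Zhang et al.~\cite{carm} introduced CARM, which averages the thresholds of several adaptive experts. Their Theorem~1 bounds the average risk by $\alpha+O(1/T)$ for any aggregation weights. Bounds of this kind go back to adaptive conformal inference~\cite{aci} and rolling risk control~\cite{feldman}, and delayed feedback is also treated in~\cite{halabi,wang}. A risk bound alone is met by the empty mask, and~\cite{carm} lists the preservation of usable area as future work.

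Several works study reliability and efficiency together. Liu~\cite{liu} enforces a miscoverage quota after every round, also under delay, and finds the optimal efficiency cost for i.i.d.\ data. For arbitrary data, Srinivas~\cite{srinivas} trades multiplicative losses in interval length against multiplicative losses in miscoverage. Vaze obtains dynamic regret bounds for monotone Lipschitz objectives (see the account in~\cite{yeh}). In constrained online learning, comparators that meet a constraint only on average are out of reach~\cite{mannor,yeh}. Comparators that meet it on windows are studied in~\cite{liakopoulos,braverman}, with regret bounds of order $\sqrt T$ or larger.

The closest result is that of Yeh et al.~\cite[Thm.~4.6]{yeh}. For monotone risks, a known horizon, and comparators that exceed $\alpha$ on at most $v$ days, they obtain cumulative regret $O(\sqrt{(v+1)T})$ and average risk $\alpha+O(\sqrt{(v+1)/T})$. For convex Lipschitz risks with a strictly safe action, they remove the risk gap at the final round, with a regret bound still of order at least $\sqrt T$. Their costs are general convex functions revealed after the decision. Masking has further structure: the area increases with the threshold and is visible before deployment.

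We use this structure and a strictly safe fallback to remove the $\sqrt T$ term. Our contributions are the following.
\begin{enumerate}
\item We strengthen the guarantee of~\cite{carm} to average risk at most $\alpha$ at every horizon, under a weaker assumption. The same rule controls every time window, and its cumulative area loss is bounded independently of $T$ (Theorem~\ref{thm:main}).
\item We prove matching lower bounds, including the constants, and show that randomization is necessary to attain them (Theorem~\ref{thm:lower}).
\item We give a variant that competes with all thresholds without tuning, and a variant that loses $O(\log(LT))$ per regime change (Theorems~\ref{thm:free} and~\ref{thm:track}).
\end{enumerate}

\section{Problem Setup and Motivation}

We use the model of~\cite{carm}. On day $t$, a predictor supplies a field $\hat Y_t$ and an uncertainty map $U_t$ on a finite pixel set $\Omega_t$. The reference $Y_t$ can first be used on day $t+d$, where $d\ge1$. A threshold $\tau$ defines a mask, a trusted-area ratio and a risk:
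\[
M_t(\tau)=\{p\in\Omega_t:U_t(p)\le\tau\},\qquad
c_t(\tau)=\frac{|M_t(\tau)|}{|\Omega_t|},\qquad
r_t(\tau)=\max_{p\in M_t(\tau)}\min\Big\{1,\frac{|\hat Y_t(p)-Y_t(p)|}{b}\Big\}.
\]
Here $b>0$ is a reference scale, and the empty mask has risk $0$. The target level is $\alpha\in(0,1)$.

A \emph{ladder} is a list of thresholds $\tau_{\min}=\tau_t^0\le\tau_t^1\le\dots\le\tau_t^L$, with $L\ge1$, computed from the data available on day $t$. It may be a fixed grid, or consist of $\tau_{\min}$ and the CARM threshold for any experts and weights. We write $r_t(i)$ and $c_t(i)$ for the risk and area of \emph{rung} $i$. Both lie in $[0,1]$ and are nondecreasing in $i$. A rule deploys a rung $I_t$ knowing $c_1,\dots,c_t$ and $r_1,\dots,r_{t-d}$. Rung $0$ is the \emph{fallback}.

\begin{assumption}\label{asm}
There is a known $\beta\in[0,\alpha)$ such that $r_t(0)\le\beta$ for all $t$. We write $\gamma=\alpha-\beta$.
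\end{assumption}

Theorem~1 of~\cite{carm} assumes this with $\beta=1-\sqrt{1-\alpha}\approx\alpha/2$. Its proof for $K$ experts uses a level of about $\alpha/(K+1)$. We allow every $\beta<\alpha$, and an empty fallback mask gives $\beta=0$.

A \emph{window} is an interval of days, possibly empty. The \emph{excess} of a sequence of risks on a window is the sum of its differences from $\alpha$. We seek two reliability properties:
\begin{align}
\frac1T\sum_{t=1}^T r_t(I_t)&\le\alpha &&\text{for every }T\ge1,\tag{P}\\
\sum_{t\in W}\big(r_t(I_t)-\alpha\big)&\le A &&\text{for every window }W.\tag{W$_A$}
\end{align}
The second prevents a long benign period from hiding a later failure.

The \emph{burst size} of rung $i$ on $W$ is
\[
D_W(i)=\max_{\text{windows }W'\subseteq W}\ \sum_{t\in W'}\big(r_t(i)-\alpha\big).
\]
Write $D_T=D_{[1,T]}$, which is zero for $T\le0$. Rung $i$ is \emph{$B$-valid} on $W$ if $D_W(i)\le B$. This is the burstiness condition of Cruz~\cite{cruz}, and it covers three familiar cases.
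\begin{itemize}
\item A rung that exceeds $\alpha$ on at most $v$ days, as in~\cite{yeh}, is $v(1-\alpha)$-valid.
\item A rung whose $k$-day moving averages never exceed $\alpha$ is $k\alpha(1-\alpha)$-valid on $[1,T]$ for $T\ge k$. Indeed, cut a window into $k$-day blocks and use $r-\alpha\le(1-\alpha)r$ on the remainder. For $k=7$, these are the rungs with zero moving-average exceedance in~\cite{carm}.
\item Independent risks with means at most $\alpha-\Delta$ satisfy $\Pr(D_T(i)>B)\le Te^{-8\Delta B}$, by Hoeffding's lemma and Ville's inequality applied at each starting day.
\end{itemize}
In particular, a $B$-valid rung may exceed $\alpha$ on a constant fraction of days. With $C_T(i)=\sum_{t\le T}c_t(i)$, the \emph{shortfall} of a rule against rung $i$ is
\[
R_T(i)=C_T(i)-\E\sum_{t=1}^Tc_t(I_t).
\]
Shortfall bounds concern arbitrary streams that do not react to the deployed masks. The expectation is over the rule's own randomness.

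One observation motivates the method. If the chosen rung only moves upward during a period, its risk is at most that of the period's last rung. The whole period then contributes only one burst, however many moves it contains. It therefore suffices to pay for downward moves, and to make each of them unlikely enough that the area gained beforehand covers its cost.

\section{Our Method}

Fix $B\ge0$ and set
\[
A=B+d(1-\alpha),\qquad h=\lceil A/\gamma\rceil .
\]
Thus $h$ fallback days offset one burst and $d$ days of unobserved risk. Let $\phi(z)=e^z$ for $z\le0$ and $\phi(z)=1+z$ for $z>0$. For $t\ge0$, put $\Phi_t(0)=C_t(0)$ and compute, for $i=1,\dots,L$,
\begin{equation}\label{eq:rec}
z_t(i)=\frac{C_t(i)-\Phi_t(i-1)}{h},\qquad
\Phi_t(i)=\Phi_t(i-1)+h\,\phi(z_t(i)),\qquad
p_t(i)=\min\{1,e^{z_t(i)}\}.
\end{equation}

Before deployment, LARM draws independent uniform variables $\xi_1,\dots,\xi_L$ on $[0,1]$. Rung $i\ge1$ is \emph{unlocked} on day $t$ if $\xi_i\le p_t(i)$, and rung $0$ is always unlocked. Matured feedback determines the highest surviving rung,
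\[
n_t=\max\{i:D_{t-d}(i)\le B\}.
\]
The \emph{candidate} $J_t$ is the highest unlocked rung in $\{0,\dots,n_t\}$. An \emph{alarm} occurs on day $t\ge2$ if $J_{t-1}>n_t$. LARM deploys the fallback for $h$ days starting on day $1$, and for $h$ days starting on each alarm day. On all other days it deploys $J_t$. Given the daily risks and areas, an update takes $O(L)$ operations.

Building slack with a safe action is familiar from conservative bandits~\cite{conservative}, and thresholds refuted by past data are discarded in~\cite{srinivas,yeh}. Following experts with few switches is the approach of~\cite{kalai,geulen}. The ingredients added here are the free upward moves and the recursion~\eqref{eq:rec}.

Define $u_0=0$ and $u_i=u_{i-1}+e^{-u_{i-1}}$.

\begin{theorem}[Exact risk control with bounded area loss]\label{thm:main}
Under Assumption~\ref{asm}, LARM satisfies \textup{(P)} and \textup{(W$_A$)} on every stream and for every value of its random draws. For every $T$ and every rung $i$ that is $B$-valid on $[1,T]$,
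\[
\E\,\frac1T\sum_{t=1}^Tc_t(I_t)\ \ge\ \frac1T\sum_{t=1}^Tc_t(i)-\frac{h\,u_L}{T}.
\]
Moreover, $\ln(L+1)\le u_L\le\ln(L+2+\ln L)$.
\end{theorem}

For comparison with~\cite{carm}, take $L=1$ and let rung $1$ be the CARM threshold. LARM then acts as a wrapper with average risk at most $\alpha$ at every horizon, for any number of experts and any weights. As long as the CARM threshold is $B$-valid, the wrapper costs at most $h$ days of area. With a fixed grid, LARM instead competes with the best $B$-valid static threshold chosen in hindsight.

For comparison with~\cite{yeh}, suppose that the area is Lipschitz in a threshold ranging over a bounded interval. Rounding a threshold down preserves validity. A uniform grid with $L=T$ therefore gives zero risk gap and shortfall $O((v+d)\gamma^{-1}\log T)$ against their comparators.

\section{Optimality and Extensions}

\subsection{Lower Bounds}

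In this subsection the ladder is a fixed grid $\tau^0<\dots<\tau^L$, and images may have any number of pixels. A rule may be any causal, possibly randomized, choice of thresholds in $[\tau^0,\tau^L]$. It \emph{guarantees} a property if the property holds almost surely on every stream satisfying Assumption~\ref{asm}. Let $R^*$ be the supremum of its shortfall $R_T(i)$ over these streams, all $T$, and all rungs that are $B$-valid on $[1,T]$.

\begin{theorem}[Optimality]\label{thm:lower}
Let $A=B+d(1-\alpha)$.
\begin{enumerate}
\item[(a)] If a rule guarantees \textup{(W$_{A'}$)} with $A'<A$, its shortfall against a $B$-valid rung grows linearly in $T$ on some stream.
\item[(b)] If it guarantees \textup{(P)} and \textup{(W$_A$)}, then $R^*\ge(A/\gamma)\,u_L$.
\item[(c)] If it guarantees \textup{(P)}, then $R^*\ge\big(B+d(1-\alpha)u_L\big)/\gamma$.
\item[(d)] If it is deterministic and guarantees \textup{(P)}, then $R^*\ge\big(A+(L-1)(1-\alpha)\big)/\gamma$.
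\end{enumerate}
\end{theorem}

\textbf{The constants of LARM are optimal.} By (a), its window allowance cannot be reduced. By (b), it is exactly minimax whenever $A/\gamma$ is an integer. By (c), when $B=0$ this remains true among rules that guarantee only (P).

\textbf{Size of the bounds.} Take $\alpha=0.1$, $d=7$ and $L=200$, as in~\cite{carm}. Let $\beta=0$ and $B=0.63$, which covers every threshold with zero seven-day exceedance. The minimax shortfall then lies between $367$ and $374$ full-field days, regardless of the length of deployment. For deterministic rules it is at least $1860$.

\subsection{Unknown Burst Size and Changing Regimes}

\textbf{The burst size need not be known.} The next rule competes with all rungs at once, at a cost set by each rung's own burst size. It adapts the perturbed-leader method~\cite{kalai}.

\begin{theorem}[No tuning]\label{thm:free}
Under Assumption~\ref{asm}, there is a rule depending only on $\alpha,\beta,d,L$ that guarantees \textup{(P)} and satisfies, for every $T$ and every rung $i$,
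\[
R_T(i)\le\frac{8\,(D_T(i)+d)}{\gamma}\Big[1+\ln(4L)+2\ln\Big(1+\frac{D_T(i)}{d}\Big)\Big].
\]
\end{theorem}

\textbf{The benchmark may change over time.} A threshold that fails in one season may be useful in the next. The following rule readmits such thresholds. It combines fixed share~\cite{herbster} and lazy resampling~\cite{geulen} with free upward moves.

\begin{theorem}[Tracking]\label{thm:track}
Under Assumption~\ref{asm}, there is a rule depending only on $\alpha,\beta,d,L,B$ that guarantees \textup{(P)} and \textup{(W$_{2A}$)} and has the following property. For every partition of $[1,T]$ into windows $W_1,\dots,W_S$, and all rungs $i_k$ that are $B$-valid on $W_k$,
\[
\sum_{k=1}^S\sum_{t\in W_k}c_t(i_k)-\E\sum_{t=1}^Tc_t(I_t)\le 6hS\big[\ln\big((L+1)(T+1)^2\big)+4\big].
\]
\end{theorem}

All proofs, and the two additional rules, are in the appendices.

\section{Conclusion}

For nested trust masks, the average risk can be kept at or below its target after every day while losing only a bounded total area against every $B$-valid threshold. LARM attains the optimal window allowance and, up to rounding, the optimal area loss. The guarantees concern the rules introduced here and are not claimed for unmodified CARM. We report no experiments, and the worst-case cost can be substantial in a short deployment. Two questions remain open. If only (P) is required and $B$ is much larger than $d$, our upper and lower bounds differ by a factor of up to about $\ln L$. We also do not determine whether the additional logarithms in Theorems~\ref{thm:free} and~\ref{thm:track} are necessary.

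\appendices

\section{Proof of Theorem~\ref{thm:main}}

All three rules obtain their risk guarantees from the following lemma.

\begin{lemma}\label{lem:runs}
Split the days into consecutive intervals, called runs. Suppose that each run has a number $A'\ge0$ such that the deployed excess is at most $A'$ on every window inside the run. Suppose also that the fallback is deployed on the first $\lceil A'/\gamma\rceil$ days of the run, or on all its days if it is shorter. Then \textup{(P)} holds. If $A'$ is the same for all runs, then \textup{(W$_{A'}$)} also holds.
\end{lemma}

\begin{proof}
A fallback day has excess at most $-\gamma$. An initial segment of a run either consists of fallback days or has excess at most $-\gamma\lceil A'/\gamma\rceil+A'$. In both cases its excess is nonpositive. The window $[1,T]$ is a concatenation of initial segments. A general window is a window inside one run followed by initial segments.
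\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
The function $\phi$ is convex, with $\phi'(z)=\min\{1,e^z\}\le\phi(z)$ and $\phi(z)\ge1+z$. Since $D_t(i)$ is nondecreasing in both arguments and $D_t(0)=0$, the sequence $n_t$ is well defined and nonincreasing, with $n_0=n_1=L$.

\emph{Step 1 (unlocking is permanent).} Put $\bar c_t(0)=c_t(0)$ and
\[
\bar c_t(i)=p_t(i)c_t(i)+(1-p_t(i))\,\bar c_t(i-1).
\]
Monotonicity of $c_t$ gives $\bar c_t(i)\le c_t(i)$. Let $\delta_t(i)=\Phi_t(i)-\Phi_{t-1}(i)$, so that $\delta_t(0)=c_t(0)$. By convexity of $\phi$,
\[
\delta_t(i)\le\delta_t(i-1)+p_t(i)\big(c_t(i)-\delta_t(i-1)\big).
\]
Induction on $i$ yields
\begin{equation}\label{eq:gain}
\delta_t(i)\le\bar c_t(i)\le c_t(i).
\end{equation}
Hence $h(z_t(i)-z_{t-1}(i))=c_t(i)-\delta_t(i-1)\ge0$, and an unlocked rung stays unlocked. In particular, $J_t\ge J_{t-1}$ unless an alarm occurs on day $t$.

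\emph{Step 2 (risk).} Start a run on day $1$ and on each alarm day. If $[t_0,t_1]$ lies inside a run, then $I_t\le J_t\le J_{t_1}\le n_{t_1}$ throughout this window. Therefore
\begin{equation}\label{eq:run}
\sum_{t=t_0}^{t_1}\big(r_t(I_t)-\alpha\big)\le\sum_{t=t_0}^{t_1}\big(r_t(J_{t_1})-\alpha\big)\le D_{t_1-d}(J_{t_1})+d(1-\alpha).
\end{equation}
The right side is at most $A$, so Lemma~\ref{lem:runs} gives (P) and (W$_A$).

\emph{Step 3 (paying for alarms).} For a fixed stream, $\Phi_t$, $p_t$ and $n_t$ are deterministic. Independence of the $\xi_i$ gives $\E c_t(J_t)=\bar c_t(n_t)$. An alarm on day $t$ requires some rung in $(n_t,n_{t-1}]$ to be unlocked on day $t-1$. Thus
\[
h\Pr(\text{alarm on day }t)\le h\sum_{n_t<i\le n_{t-1}}p_{t-1}(i)\le\Phi_{t-1}(n_{t-1})-\Phi_{t-1}(n_t).
\]
Together with~\eqref{eq:gain}, this gives
\[
\Phi_t(n_t)-\Phi_{t-1}(n_{t-1})\le\E c_t(J_t)-h\Pr(\text{alarm on day }t).
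\]

\emph{Step 4 (area).} Let $N$ be the number of alarms by day $T$. We have $I_t\ne J_t$ on at most $h(N+1)$ of these days. Summing Step~3 and using $\Phi_0(L)=hu_L$,
\[
\E\sum_{t\le T}c_t(I_t)\ge\E\sum_{t\le T}c_t(J_t)-h\,\E N-h\ge\Phi_T(n_T)-hu_L-h.
\]
If $i\ge1$ is $B$-valid on $[1,T]$, then $i\le n_T$ and
\[
\Phi_T(n_T)\ge\Phi_T(i)\ge\Phi_T(i-1)+h(1+z_T(i))=C_T(i)+h.
\]
Hence $R_T(i)\le hu_L$. For $i=0$ the shortfall is nonpositive.

\emph{Step 5 (size of $u_L$).} The numbers $x_i=e^{u_i}$ satisfy $x_0=1$ and $x_i=x_{i-1}e^{1/x_{i-1}}$. Since $1+y\le e^y\le1+y+y^2$ on $[0,1]$, we get $x_i\ge i+1$ and then $x_i\le x_{i-1}+1+1/i$. So $L+1\le x_L\le L+2+\ln L$.
\end{proof}

\section{Proof of Theorem~\ref{thm:lower}}

\begin{proof}
\emph{Step 1 (realization by images).} It suffices to specify nondecreasing lists $r_t(\cdot)$ and $c_t(\cdot)$ in $[0,1]$. To realize them, take $Q+L+1$ valid pixels. Give them uncertainties on the grid or above $\tau^L$, so that exactly $\lfloor Qc_t(i)\rfloor+i+1$ pixels have uncertainty at most $\tau^i$. Let the input and $\hat Y_t$ be zero. Set $Y_t(p)=b\,r_t(i)$ where $U_t(p)=\tau^i$, and $Y_t(p)=0$ elsewhere.

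Every permitted threshold now gives the mask of a rung. The risks are exact, the areas are correct within $(L+1)/Q$, and the images reveal nothing beyond the lists. The constructions below have a bounded length, or a fixed period, that does not depend on the rule. The area error is therefore negligible for large $Q$. Only countably many streams are used, so we may discard one null set of the rule's randomness for all of them.

\emph{Step 2 (blocks).} Choose an integer $n\ge1$ with $B/n\le1-\alpha$. Put $\gamma'=\gamma+(B+1)/n$ and $a=\gamma/\gamma'<1$, and take $\epsilon\in(0,1)$ with $a+\epsilon/\gamma'\le1$. Rung $0$ always has risk $\beta$ and area $0$. The other rungs behave as follows.
\begin{itemize}
\item A \emph{rest} has $\lceil B/\gamma\rceil$ days with risk $\beta$ and area $0$.
\item A \emph{toll} has $n$ days with risk $\alpha+B/n$, followed by $h$ groups of $d$ days with risk $\alpha$. The area is $1$ throughout.
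\item A \emph{probe at $j\ge2$} has $n+d$ days. Put $w_t=B/n$ on the first $n$ days and $w_t=1-\alpha$ on the last $d$. Rungs $1,\dots,j-1$ have risk $\alpha$ and area $a$. Rungs $j,\dots,L$ have area $a+\epsilon w_t/\gamma'$. Their risk is $\alpha+w_t$ throughout if the probe \emph{fails}. If it \emph{passes}, their risk on the last $d$ days is $\alpha$ instead.
\item A \emph{short probe} consists of only the last $d$ days of a probe.
\end{itemize}
Because of the delay, the rule's decisions during a probe do not depend on whether it fails. For a given probe, let $y$ be the sum of $w_t$ over the days with $I_t\ge j$, and let $s$ be the number of fallback days. Call the rule's area minus that of rung $1$ its \emph{gain}. The gain in the probe is $\epsilon y/\gamma'-as$, and the deployed excess in a failed probe is $y-\gamma s$.

\emph{Step 3 (part (a)).} Repeat forever the first $n+d$ days of a toll followed by a rest. Rung $1$ is $B$-valid. Suppose that the rule avoids the fallback on all $n+d$ days of some repetition. Raise the risks of rungs $1,\dots,L$ to $1$ on the last $d$ of those days. The decisions through those days are unchanged, and their excess becomes $A>A'$. So almost surely the rule loses at least one unit of area in every repetition.

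\emph{Step 4 (cost of a toll).} Let $f$ be the number of fallback days in a toll, so that the gain there is $-f$. We claim:
\begin{enumerate}
\item[(i)] under (P), $f\ge(q+A)/\gamma'$, where $q$ is the deployed excess on all days before the toll;
\item[(ii)] under (W$_A$), $f\ge q/\gamma'$, where $q$ is the deployed excess on any window ending just before the toll.
\end{enumerate}
We have $q\le0$ in (i) and $q\le A$ in (ii), so both claims hold if $f\ge h$. Otherwise, one of the $h$ groups contains no fallback day. Raise the risks of rungs $1,\dots,L$ to $1$ in that group. The decisions through the end of the group are unchanged. Each fallback day lowers the excess by at most $\gamma'$, so the excess from the start of the toll to the end of the group is now at least $A-f\gamma'$. On the modified stream, (P) gives $q+A-f\gamma'\le0$ in case (i), and (W$_A$) gives $q+A-f\gamma'\le A$ in case (ii).

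\emph{Step 5 (part (b)).} Begin with a toll and a rest. Then run stages $j=L,L-1,\dots,2$. Stage $j$ repeats probes at $j$, each failing independently with probability $\epsilon$. A passed probe is followed by a rest. A failed probe is followed by a toll and a rest, and ends the stage. If $m_j=\lceil u_{j-1}/\epsilon\rceil$ probes pass in stage $j$, stop the stream and set $i^*=j$. If this happens in no stage, stop after the last stage and set $i^*=1$.

Rung $i^*$ is $B$-valid, because each of its stretches of positive excess totals $B$ and a rest comes before the next one. The first toll has gain at most $-A/\gamma'$ by (i). Condition on the past and on the decisions in a probe. By (ii), the probe and its possible toll have expected gain at most
\[
\frac{\epsilon y}{\gamma'}-as-\epsilon\,\frac{y-\gamma s}{\gamma'}=-(1-\epsilon)as\le0.
\]
The expected total gain is thus at most $-A/\gamma'$.

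If $i^*=j$, this rung leads rung $1$ in area by at least $u_{j-1}A/\gamma'$. Its expected lead is therefore at least $v_LA/\gamma'$, where
\[
v_1=0,\qquad v_j=v_{j-1}+(1-\epsilon)^{m_j}(u_{j-1}-v_{j-1}).
\]
As $\epsilon\to0$, we have $(1-\epsilon)^{m_j}\to e^{-u_{j-1}}$, and induction gives $v_j\to u_j-1$. The random stream is independent of the rule, so one of its finitely many realizations has shortfall at least $(1+v_L)A/\gamma'$. Let $\epsilon\to0$ and then $n\to\infty$.

\emph{Step 6 (part (c)).} Use the same stages with short probes. Omit all tolls and rests, except for one toll appended at the end. Rung $i^*$ has zero excess before this toll and is $B$-valid. A short probe has conditional expected excess $\epsilon y-\gamma s$, which equals $\gamma'$ times its gain. If $q$ is the total excess before the toll, the expected gain up to then is $\E q/\gamma'$. By (i), the expected total gain is at most $-A/\gamma'$. The expected lead of rung $i^*$ is at least $v_Ld(1-\alpha)/\gamma'$. Taking the same limits gives
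\[
R^*\ge\frac{A+(u_L-1)d(1-\alpha)}{\gamma}=\frac{B+d(1-\alpha)u_L}{\gamma}.
\]

\emph{Step 7 (part (d)).} Use short probes as in Step~6, but let a probe fail exactly when $y>0$. Since the rule is deterministic, this defines a fixed stream. Stop if $m$ probes pass in one stage $j$. In that case rung $j$ is $B$-valid and the shortfall against it is at least $(m-L)\epsilon d(1-\alpha)/\gamma'$. Choose $m$ so that this exceeds the claimed bound.

Otherwise, $L-1$ probes fail. The gain minus $1/\gamma'$ times the excess is $0$ in a passed probe. In a failed probe it is $-(1-\epsilon)y/\gamma'$, with $y\ge1-\alpha$. After the final toll, (i) gives
\[
R_T(1)\ge\big(A+(L-1)(1-\epsilon)(1-\alpha)\big)/\gamma'.
\]
Again let $\epsilon\to0$ and $n\to\infty$.
\end{proof}

\section{Proof of Theorem~\ref{thm:free}}

\begin{proof}
\emph{Step 1 (the rule).} For integers $m\ge0$, let $h_m=2^m\lceil d/\gamma\rceil$. Let $\mu_t(i)$ be the least $m\ge0$ with $D_{t-d}(i)+d\le2^md$. It is nondecreasing in $t$ and $i$, so the sets
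\[
\mathcal P_t=\{(i,m):1\le i\le L,\ m\ge\mu_t(i)\}
\]
decrease with $t$. Draw independent standard exponential variables $\xi_{i,m}$, and define the scores
\[
F_t(i,m)=C_t(i)+2h_m\big(\xi_{i,m}-\ln(4^mL)\big).
\]
By the Borel--Cantelli lemma, almost surely $\xi_{i,m}\le m$ for all large $m$. The scores then tend to $-\infty$ as $m\to\infty$. So almost surely $F_t$ has a unique maximizer $(J_t,m_t)$ on $\mathcal P_t$. Call it the leader, and let $V_t$ be its score. Bounding a maximum by the sum of positive parts gives
\begin{equation}\label{eq:init}
\E\max\{V_0,0\}\le\sum_{m\ge0}L\cdot\frac{2h_m}{4^mL}=4h_0.
\end{equation}
Every maximum of $F_t$ over a fixed nonempty set lies between one fixed score and $t+V_0$, and is therefore integrable.

An alarm occurs on day $t\ge2$ if the previous leader is not in $\mathcal P_t$. Start a run on day $1$, on each alarm day, and whenever $\mu_t(J_t)$ changes. In a run with $\mu_t(J_t)=m$, deploy the fallback on the first $h_m$ days and $J_t$ afterwards.

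\emph{Step 2 (risk).} Without an alarm, $J_t\ge J_{t-1}$, because the previous leader gains at least as much score as any pair with a lower rung. The argument for~\eqref{eq:run} bounds the excess on any window inside a run with $\mu_t(J_t)=m$ by $2^md\le\gamma h_m$. Lemma~\ref{lem:runs} gives (P).

\emph{Step 3 (fallback days).} Between alarms, $\mu_t(J_t)$ is nondecreasing and at most $m_t$. A maximal period between alarms that ends on day $t$ therefore contains at most $\sum_{m\le m_t}h_m\le2h_{m_t}$ fallback days. The total by day $T$ is at most
\[
H=2h_{m_T}+\sum_{t=2}^T2h_{m_{t-1}}\mathbf 1\{\text{alarm on day }t\}.
\]

\emph{Step 4 (removing the leader).} For every fixed nonempty $\mathcal P'\subseteq\mathcal P_t$,
\begin{equation}\label{eq:drop}
\E\big[V_t-\max_{\mathcal P'}F_t\big]\ge\E\big[2h_{m_t}\mathbf 1\{(J_t,m_t)\notin\mathcal P'\}\big].
\end{equation}
To see this, fix $(i,m)\in\mathcal P_t\setminus\mathcal P'$ and condition on all other exponential variables. This pair leads when $\xi_{i,m}>\zeta$, for a number $\zeta$ fixed by the conditioning. It then beats every other pair by at least $2h_m(\xi_{i,m}-\zeta)$. A standard exponential variable $\xi$ satisfies $\E(\xi-\zeta)_+\ge\Pr(\xi>\zeta)$ for every real $\zeta$. Summing over the pairs proves~\eqref{eq:drop}.

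\emph{Step 5 (area).} We have $V_t-\max_{\mathcal P_t}F_{t-1}\le c_t(J_t)$. Applying~\eqref{eq:drop} on day $t-1$ with $\mathcal P'=\mathcal P_t$ gives
\[
\E[V_t-V_{t-1}]\le\E\big[c_t(J_t)-2h_{m_{t-1}}\mathbf 1\{\text{alarm on day }t\}\big].
\]
Fix $i\ge1$ and put $m=\mu_T(i)$. Applying~\eqref{eq:drop} on day $T$ with $\mathcal P'=\{(i,m)\}$ gives
\[
\E[V_T-2h_{m_T}]\ge\E F_T(i,m)-2h_m=C_T(i)-2h_m\ln(4^mL).
\]
Combining these inequalities with~\eqref{eq:init},
\[
R_T(i)\le C_T(i)-\E\Big[\sum_{t\le T}c_t(J_t)-H\Big]\le2h_m\ln(4^mL)+4h_0.
\]
The claim follows from $2^m\le2(1+D_T(i)/d)$ and $h_0\le2d/\gamma$. For $i=0$ the shortfall is nonpositive.
\end{proof}

\section{Proof of Theorem~\ref{thm:track}}

\begin{proof}
\emph{Step 1 (overflow).} For $0\le i\le L$, put $q_0(i)=0$ and
\[
y_t(i)=\big(q_{t-1}(i)+r_t(i)-\alpha\big)_+,\qquad q_t(i)=\min\{B,y_t(i)\},\qquad o_t(i)=y_t(i)-q_t(i).
\]
Set $o_t=0$ for $t\le0$. By induction, $q_t$ and $o_t$ are nondecreasing in $i$. Also $0\le o_t(i)\le1-\alpha$, and
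\begin{equation}\label{eq:queue}
r_t(i)-\alpha\le q_t(i)-q_{t-1}(i)+o_t(i),
\end{equation}
with equality when $y_t(i)>0$. We claim that
\begin{equation}\label{eq:over}
\sum_{t=t_0}^{t_1}o_t(i)\le B\qquad\text{if rung $i$ is $B$-valid on }[t_0,t_1].
\end{equation}
Let $t'$ be the last day of this window with $o_{t'}(i)>0$. If there is none, the claim is trivial. Suppose that $q_v(i)=0$ for some $v\in[t_0-1,t'-1]$, and take the last such $v$. Then~\eqref{eq:queue} is an equality on $[v+1,t']$, where the excess is at least $B+o_{t'}(i)>B$. This contradicts validity. Hence~\eqref{eq:queue} is an equality on all of $[t_0,t']$. Summing it bounds the total overflow by $B-q_{t'}(i)+q_{t_0-1}(i)\le B$, since $q_{t'}(i)=B$.

\emph{Step 2 (the rule).} Put $\ell_t(i)=o_{t-d}(i)/A\in[0,1]$, $\sigma_t=(t+1)^{-2}$ and $\eta=1/(6h)$. Let $\pi_0$ be uniform on $\{0,\dots,L\}$, and define
\[
\pi_t'(i)=(1-\sigma_t)\frac{\pi_{t-1}(i)e^{-\ell_t(i)}}{Z_t}+\frac{\sigma_t}{L+1},\qquad
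\pi_t(i)=\frac{\pi_t'(i)e^{\eta c_t(i)}}{G_t},
\]
where $Z_t=\sum_i\pi_{t-1}(i)e^{-\ell_t(i)}\in[e^{-1},1]$ and $G_t=\sum_i\pi'_t(i)e^{\eta c_t(i)}$.

Draw $J_0\sim\pi_0$. On day $t$, set $J_t'=J_{t-1}$ with probability $(1-\sigma_t)e^{-\ell_t(J_{t-1})}$. Otherwise \emph{redraw} $J_t'$ from the law proportional to $\pi_t'-(1-\sigma_t)\pi_{t-1}e^{-\ell_t}$, which is nonnegative. If $J_{t-1}\sim\pi_{t-1}$, then $J_t'\sim\pi_t'$. The ratio $\pi_t/\pi_t'$ is nondecreasing, so $\pi_t$ stochastically dominates $\pi_t'$. Use the quantile coupling to draw $J_t\ge J_t'$ with $J_t\sim\pi_t$.

Start a run on day $1$ and on each redraw day. Also start one on day $t$ if $\sum_{v=s+1}^t\ell_v(J_{v-1})>1$, where $s$ is the first day of the current run. Deploy the fallback on the first $2h$ days of each run and $J_t$ afterwards.

\emph{Step 3 (risk).} Within a run, $J_t$ is nondecreasing and $I_t\le J_t$. Take a window $[t_0,t_1]$ inside it. The days after $t_1-d$ contribute excess at most $d(1-\alpha)$. On the other days, apply~\eqref{eq:queue} to rung $J_t$. Since $q_{t-1}(J_t)\ge q_{t-1}(J_{t-1})$ for $t>t_0$, the terms in $q$ telescope to at most $B$. Further,
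\[
o_t(J_t)\le o_t(J_{t+d-1})=A\,\ell_{t+d}(J_{t+d-1}).
\]
These terms total at most $A$, because no new run has started by day $t_1$. The excess is thus at most $2A$, and Lemma~\ref{lem:runs} gives (P) and (W$_{2A}$).

\emph{Step 4 (number of runs).} A redraw on day $t$ has probability $1-(1-\sigma_t)Z_t\le\sigma_t+1-Z_t$. The last starting condition creates at most $\sum_{t\le T}\ell_t(J_{t-1})$ runs by day $T$. Since $x\le2(1-e^{-x})$ on $[0,1]$, we have $\E\ell_t(J_{t-1})\le2(1-Z_t)$. Using $\sum_t\sigma_t<1$ and $1-Z_t\le-\ln Z_t$, the expected number of runs is at most $2-3\sum_{t\le T}\ln Z_t$.

Nonnegativity of the relative entropy of $\pi_t$ with respect to $\pi_t'$ gives $\ln G_t\le\eta\,\E c_t(J_t)$. Each run costs at most $2h$ in area, so
\begin{equation}\label{eq:trackarea}
\E\sum_{t\le T}c_t(I_t)\ge6h\sum_{t\le T}\ln(G_tZ_t)-4h.
\end{equation}

\emph{Step 5 (one regime).} Let rung $i$ be $B$-valid on a nonempty window $[t_0,t_1]\subseteq[1,T]$. By~\eqref{eq:over},
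\[
\sum_{t=t_0+1}^{t_1}\ell_t(i)\le\frac{(d-1)(1-\alpha)+B}{A}\le1.
\]
The updates and $Z_{t_0}\ge e^{-1}$ give
\[
\pi_{t_0}(i)\ge\frac{\sigma_{t_0}}{L+1}\cdot\frac{e^{\eta c_{t_0}(i)-1}}{G_{t_0}Z_{t_0}},\qquad
\frac{\pi_t(i)}{\pi_{t-1}(i)}\ge(1-\sigma_t)\frac{e^{\eta c_t(i)-\ell_t(i)}}{G_tZ_t}\quad(t_0<t\le t_1).
\]
Multiply these inequalities, and use $\pi_{t_1}(i)\le1$ and $\prod_{t\ge1}(1-\sigma_t)=1/2$. This yields
\[
\sum_{t=t_0}^{t_1}\ln(G_tZ_t)\ge\eta\sum_{t=t_0}^{t_1}c_t(i)-\ln\big((L+1)(T+1)^2\big)-2-\ln2.
\]
Sum over the $S$ regimes and substitute into~\eqref{eq:trackarea}. The stated bound follows because $6(2+\ln2)+4<24$.
\end{proof}

\end{document}
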